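# How Much Must the Class Prior Move? Online Adaptation to Drifting Classes from Positive and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In online adaptation to class-prior shift, the class-conditional distributions are fixed and the variation $V_T$ of the prior is a cost. We let the class-conditional distributions drift by $\Delta$ per round, so that the source sample becomes obsolete, and ask: *how much variation of the prior does the learner need?* Consider paths in $[1/4,3/4]$ with $V_T\le vT$ and a comparator class of VC dimension $D$. We show that the minimax regret per round on the best such path is, up to a logarithmic factor,
$$\min\big\{1,\ D^{1/6}\Delta^{2/3}v^{-1/2}+(D\Delta)^{1/3}\big\}.$$
For fixed $D$, adaptation becomes possible at $v\approx\Delta^{4/3}$, when the prior still moves far less than the classes do. At $v\approx\Delta^{2/3}$, an unlabeled stream attains the rate of a fully labeled one. The lower bound holds even if the path is revealed. Under an anchor condition, the upper bound is attained from positive and unlabeled (PU) source data by a learner that knows neither the path nor $\Delta$. We also determine the regret of a prior oracle on every path, and show that the minimax regret for seasonal priors is U-shaped in $V_T$.

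## 1 Introduction

Online label-shift methods follow a changing class prior from unlabeled observations (Wu et al., 2021; Bai et al., 2022; Baby et al., 2023). Anonymous (2026) showed that PU source data suffice for this task. Their tracking bound has a temporal term $T^{1/3}V_T^{2/3}$ and a finite-source term whose weights depend on the location of the prior path. Variation of the prior is thus a cost, and the path also determines how much the errors in the estimated classes matter.

These guarantees require the classes to stay fixed, a limitation that Anonymous (2026) point out. If the classes drift by $\Delta$ per round, even an infinite source sample can be useless after about $1/\Delta$ rounds. Further information must come from the stream. A change in the prior supplies some, because it moves the feature distribution along the difference of the two classes. But the classes can imitate a slow change in the prior by drifting.

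We therefore ask: *how much must the prior move for the learner to keep up with the classes?* One might expect that the prior has to outrun them. This is true of smooth paths and false in general. For fixed $D$, average variation slightly above $\Delta^{4/3}$ is enough if it is spent on small, rare jumps, and no path can do with less. More variation is not always better, since it must also be tracked. Our contributions are as follows.

- For a learner that is told the prior path, we determine the minimax regret on every path up to absolute constants (Theorem 1).
- For a latent path, we bound the regret and the tracking error by a temporal term, a finite-source term and a drift term (Theorem 2). The temporal and drift terms have matching lower bounds (Theorem 3).
- We determine the best regret available at each variation budget (Theorem 4). For seasonal priors, the minimax regret is $\widetilde\Theta(T^{2/3}V_T^{1/3}+\Delta T^2/V_T)$ (Corollary 1).

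Guarantees for gradual adaptation without labels deteriorate exponentially or linearly in the number of steps (Kumar et al., 2020; Wang et al., 2022). The per-round bound of Theorem 4 depends on the horizon only through $\log T$. Appendix A discusses earlier work and the ideas we take from it.

## 2 Problem Formulation and Performance Metrics

**Drifting classes.** Let $\mathcal X$ be a finite set. No bound depends on its size. We identify a classifier with the set on which it predicts the positive class. Fix a family $\mathcal A$ of subsets of VC dimension at most $D$, and write $\|\mu\|:=\max_{A\in\mathcal A}|\mu(A)|$ for a signed measure $\mu$. The upper and lower level sets of a fixed score give $D=2$.

A *model* is a deterministic sequence $(\pi_t,P_{+,t},P_{-,t})_{t=0}^T$ with $T\ge2$. Put
$$G_t:=P_{+,t}-P_{-,t},\qquad P_t:=P_{-,t}+\pi_tG_t .$$
We make two assumptions.

- **(A1) Drift.** $\|P_{y,t}-P_{y,t-1}\|\le\Delta$ for both classes $y$ and all $t$, where $\Delta\in(0,1]$.
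- **(A2) Anchors.** For each $t$ there are $A_+,A_-\in\mathcal A$ with $P_{+,t}(A_+)\ge d$, $P_{-,t}(A_-)\ge d$ and $P_{-,t}(A_+)=P_{+,t}(A_-)=0$.

The anchor sets are unknown and may change with $t$. Outside them the classes may overlap arbitrarily. Assumption (A2) implies $d\le\|G_t\|\le1$.

**Data.** The learner knows $\mathcal A$, $d$, $T$ and the source prior $\pi_0<1$. It receives $n_+$ draws from $P_{+,0}$ and $n_u$ draws from $P_0$. In round $t$ it outputs $\widehat\pi_t\in[0,1]$ and $\widehat A_t\subset\mathcal X$, and then observes one unlabeled $X_t\sim P_t$. All observations are independent. The variation of the path is $V_T:=\sum_{t=2}^T|\pi_t-\pi_{t-1}|$.

**Tracking error and regret.** With $R_t(A):=\pi_tP_{+,t}(A^c)+(1-\pi_t)P_{-,t}(A)$, define
$$L_T^{\rm trk}:=\sum_{t=1}^T(\widehat\pi_t-\pi_t)^2,\qquad \mathrm{Reg}_T:=\sum_{t=1}^T\Big(R_t(\widehat A_t)-\min_{A\in\mathcal A}R_t(A)\Big).$$

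**Conventions.** For a weight vector $w$, let $P[w]:=\sum_sw_sP_s$ and $\widehat P[w]:=\sum_sw_s\delta_{X_s}$. The letters $c,C$ denote absolute constants. Lower bounds assume $D\ge2$, $d\le1/2$ and $\Delta\le1/100$, and refer to the pair $(\mathcal X,\mathcal A)$ of Appendix C.1. They allow randomized learners and outputs outside $\mathcal A$.

## 3 Path-Dependent Drift Error with a Prior Oracle

We first identify the part of a path that carries information about the classes. For $1\le L<t$, define
$$E^\pi_t(L):=\min\Big\{\sum_{s=t-L}^{t-1}(\pi_s-q_s)^2:\ |q_s-q_{s-1}|\le1/L\text{ for all }s\Big\}.$$
This is the energy left in the last $L$ rounds after all slow motion is removed. The associated drift radius is
$$\rho^\pi_t(\lambda):=\min\Big\{1,\ \Delta t,\ \min_{1\le L<t}\Big(\Delta L+\frac{\lambda}{\sqrt{E^\pi_t(L)}}\Big)\Big\},\tag{1}$$
where $\lambda/0=\infty$. Since $E^\pi_t(L)\le L$,
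$$\rho^\pi_t(\lambda)\ge\min\{1,\Delta t,(\lambda^2\Delta)^{1/3}\}.\tag{2}$$

Let $\mathfrak R(\pi)$ be the minimax expected regret over all classes satisfying (A1) and (A2), for a learner that is told $\pi_{1:T}$, $\Delta$ and $P_{\pm,0}$.

**Theorem 1.** *For every path $\pi\in[1/4,3/4]^T$,*
$$c\sum_{t=10}^T\rho^\pi_t(\sqrt D)\ \le\ \mathfrak R(\pi)\ \le\ C\sum_{t=1}^T\rho^\pi_t(\sqrt D).$$

*Proof sketch.* For the upper bound, we weight the observations by the residual $\pi-q$. Optimality of $q$ controls the bias caused by drift. For the lower bound, we perturb the classes in opposite directions so that the perturbation cancels in the mixture with prior $q_s$. The stream then reveals it only through $\pi_s-q_s$. Appendices B.2 and C.3 give the proof.

## 4 Online Adaptation with a Latent Prior Path

### 4.1 Re-estimating the classes from swings of the prior

When the path is latent, the learner must find the informative rounds itself. For a sufficiently large absolute constant $C_0$, put
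$$\ell:=C_0\sqrt{\log T},\quad\Lambda:=C_0\sqrt{D+\log T},\quad\varepsilon_0:=\frac{\Lambda}{(1-\pi_0)\sqrt{\min\{n_+,n_u\}}}.$$

A *block* $J$ is an interval of $2m_J$ rounds, with first half $J^-$ and second half $J^+$. Its *swing* is $b_J:=\bar\pi_{J^+}-\bar\pi_{J^-}$, where a bar denotes an average. A *schedule* $\mathcal S$ is a family of disjoint blocks with prescribed sizes
$$\frac{100\Lambda}{d\sqrt{m_J}}\le a_J\le1.$$
The lower limit puts each swing above the sampling noise. Let $\Pi(\mathcal S,V)$ be the set of paths with $V_T\le V$ and $|b_J|\ge a_J$ for all $J\in\mathcal S$. Define
$$E^{\mathcal S}_t(L):=\sum\big\{m_Ja_J^2:\ J\in\mathcal S,\ J\subset[t-L,t-1],\ a_J\ge m_J/L\big\}.$$
Define $\rho^{\mathcal S}_t$ by Eq. (1) with this energy. It also satisfies Eq. (2).

The following procedure does not use $\mathcal S$, $V$ or $\Delta$. It gives each round an independent uniform color in $\{1,2,3\}$. Let $u^{I,i}$ be the uniform probability vector on the rounds of color $i$ in an interval $I$, or zero if there are none. Let $w^{J,i}:=u^{J^+,i}-u^{J^-,i}$. Ties are broken by fixed rules.

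**Algorithm 1 (round $t$).**

1. *Find swings using color 1.* For each $L<s\le t$ and each block $K\subset[s-L,s-1]$, let $A_K$ maximize $|\widehat P[w^{K,1}](A)|$ over $\mathcal A$. For blocks $J\subset[s-L,s-1]$, set
$$z_J:=\widehat P[w^{J,1}](A_K),\qquad\tau_J:=\max\Big\{\frac{100\Lambda}{d\sqrt{m_J}},\frac{m_J}L\Big\}.$$
Call $J$ *eligible* if $|z_J|\ge d\tau_J/2$. Choose a disjoint family $\mathcal F$ of eligible blocks that maximizes $\sum_{\mathcal F}m_Jz_J^2$. Put $w^{s,L,K}:=\sum_{J\in\mathcal F}m_Jz_Jw^{J,2}$.

2. *Fit a model using color 2.* Let $\mathcal W_t$ consist of these vectors and all $u^{I,2}$ with $I\subset[1,t-1]$. A *candidate* is a model $(\pi'_s,P'_{\pm,s})_{s=0}^t$ such that:
   - $\pi'_0=\pi_0$ and (A2) holds;
   - $P'_{+,0}$ and $P'_0$ lie within $\Lambda/\sqrt{n_+}$ and $\Lambda/\sqrt{n_u}$ of the respective empirical source distributions;
   - $\|\widehat P[w]-P'[w]\|\le\Lambda\|w\|_2$ for all $w\in\mathcal W_t$.

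   Select a candidate that minimizes $\max_{y,s}\|P'_{y,s}-P'_{y,s-1}\|$. The candidates form a compact set. If it is empty, use any fixed model satisfying (A2).

3. *Track the prior using color 3.* Let $B_t$ be a positive anchor of the selected model at time $t$. Let $Y_k$ be the frequency of $B_t$ among the last $k$ observations of color 3. Take the largest $k$ with $|Y_k-Y_j|\le6\ell/\sqrt j$ for all $j\le k$. Put $Y:=Y_k$, or $Y:=0$ if there is no such observation. Output $\widehat\pi_t:=\min\{1,Y/P'_{+,t}(B_t)\}$.

4. *Classify.* Output a set in $\mathcal A$ of least risk under $(\widehat\pi_t,P'_{+,t},P'_{-,t})$.

Let $N_T$ be the least number of intervals that partition $[1,T]$ so that the prior has range at most $|I|^{-1/2}$ on each interval $I$. It is at most one plus the number of jumps of the path. Appendix B.4 shows that $N_T\le1+2T^{1/3}V_T^{2/3}$.

**Theorem 2.** *Assume (A1), (A2) and $\pi\in\Pi(\mathcal S,V)$. Suppose that $\varepsilon_0$ and $\max_t\rho_t^{\mathcal S}(\Lambda)$ are at most $cd^4$, and put $T_0:=\min\{T,\varepsilon_0/\Delta\}$. With probability at least $1-1/T$, Algorithm 1 satisfies*
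$$\mathrm{Reg}_T\le\frac C{d^4}\Big\{\sqrt{TN_T\log T}+\varepsilon_0T_0+\sum_{t=1}^T\rho^{\mathcal S}_t(\Lambda)\Big\},$$
$$L^{\rm trk}_T\le\frac C{d^8}\Big\{N_T\log^2T+\varepsilon_0^2T_0+\sum_{t=1}^T\rho^{\mathcal S}_t(\Lambda)^2\Big\}.$$

*Proof sketch.* The swings determine the line through the current classes. The anchors locate the two classes on this line, up to an exchange. The source data rule out the exchange at time zero, and continuity rules it out afterwards. Appendices B.3 and B.4 give the proof.

The finite-source term stops growing after $\varepsilon_0/\Delta$ rounds. From then on, the analysis uses the PU sample only to decide which class is positive.

### 4.2 Lower bounds for time variation and class drift

**Theorem 3.** *Let $\mathcal S$ be any schedule with sizes at most $1/100$, and let $50\sum_Ja_J\le V\le T$. Take suprema over models satisfying (A1), (A2) and $\pi\in\Pi(\mathcal S,V)$. Every learner, even one told $P_{\pm,0}$, satisfies*
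$$\sup\mathbb E\,\mathrm{Reg}_T\ge c\Big\{\sqrt T+T^{2/3}V^{1/3}+\sum_t\rho^{\mathcal S}_t(\sqrt D)\Big\}.$$
*If also $V\ge\Delta T$ and $a_J\ge\Delta m_J$ for all $J$, then*
$$\sup\mathbb E\,L_T^{\rm trk}\ge c\Big\{1+T^{1/3}V^{2/3}+\sum_t\rho_t^{\mathcal S}(1)^2\Big\}.$$

The proof is in Appendix C.4. Suppose that both theorems apply, that $T\ge1/\Delta$, and that $\varepsilon_0\le(\Lambda^2\Delta)^{1/3}$. By Eq. (2), the drift term then absorbs the finite-source term. Also $\rho^{\mathcal S}_t(\Lambda)\le(\Lambda/\lambda)\rho^{\mathcal S}_t(\lambda)$ for $\lambda\le\Lambda$. For fixed $d$, the regret bounds therefore match within $O(\sqrt{\log T})$. The tracking bounds match up to logarithms when $D$ is also fixed.

**Remark 1.** Neither the anchors nor the bound on $\max_t\rho^{\mathcal S}_t$ can simply be dropped from Theorem 2.

*Anchors.* Take fixed classes and any path in $[1/4,3/4]^T$, and put $\kappa_t=\min\{\Delta t,1/4\}$. Replace $P_-$ by $(1-\kappa_t)P_-+\kappa_tP_+$ and $\pi_t$ by $(\pi_t-\kappa_t)/(1-\kappa_t)$. The data have the same law, but the prior has moved by at least $\kappa_t/4$. This is a gradual version of a perturbation used by Anonymous (2026).

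*Long pauses.* Let the classes be uniform on $\{1,2\}$ and $\{3,4\}$, and let $\mathcal A$ contain all subsets. If the prior stays at $1/2$ for $2\lceil1/\Delta\rceil$ rounds, the classes can trade points 1 and 3, and then points 2 and 4. The stream is unaffected and (A2) holds throughout. Continuing with the path $1-\pi_t$ gives the same data with opposite labels. In each later round, the regrets under the two models sum to one.

## 5 Dynamic Regret as a Function of Prior Variation

For $v\in(0,1]$, define
$$f(v,D):=\min\Big\{1,\ \max\big\{D^{1/6}\Delta^{2/3}v^{-1/2},\,(D\Delta)^{1/3}\big\}\Big\}.$$

**Theorem 4.** *Let $T\ge1/\Delta$, and consider paths in $[1/4,3/4]^T$.*

*(a) Every path with $V_T\le vT$ has $\mathfrak R(\pi)\ge cTf(v,D)$.*

*(b) If $\varepsilon_0\le f(v,\Lambda^2)$, there is a path with $V_T\le vT$ on which, for all classes satisfying (A1) and (A2), Algorithm 1 has $\mathrm{Reg}_T\le Cd^{-4}Tf(v,\Lambda^2)$ with probability at least $1-1/T$.*

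*(c) On every path, the lower bound $cT\min\{1,(D\Delta)^{1/3}\}$ holds even if all target labels are revealed as well.*

*(d) Every path whose increments are all at most $v$ has $\mathfrak R(\pi)\ge cT\min\{1,\Delta/v\}$.*

Parts (a) and (b) match for fixed $d$, because $f(v,\Lambda^2)\le C(\log T)^{1/3}f(v,D)$. They give three regimes.

| Variation per round | Regret per round on the best path |
|---|---|
| $v\lesssim D^{1/3}\Delta^{4/3}$ | constant |
| between the two thresholds | $D^{1/6}\Delta^{2/3}v^{-1/2}$ |
| $v\gtrsim D^{-1/3}\Delta^{2/3}$ | $(D\Delta)^{1/3}$, the rate with labels |

*Proof sketch.* Comparing the stream just before and after a jump of size $a$ determines the classes to accuracy $(D\Delta)^{1/3}/a$. The budget allows one such jump every $a/v$ rounds, and the classes drift by $\Delta a/v$ in between. Balancing the two errors gives $f$. Conversely, a window of width $h$ with variation $U$ has residual energy at most $hU^3$, so no other use of the budget does better. Appendix D gives the proof.

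By part (d), a smooth path needs $v\gg\Delta$. When only the period and minimum size of the swings are prescribed, variation has both a benefit and a cost.

**Corollary 1.** *Fix $D$ and $d$. Let $\mathcal S$ tile $[1,T]$ with blocks of half-length $m$ and size $1/100$, and put $V=T/m$. Suppose that $T\ge1/\Delta$, $\varepsilon_0\le(\Lambda^2\Delta)^{1/3}$ and $C_d\Lambda^2\le m\le c_d/\Delta$, for suitable constants depending on $d$. The minimax regret and tracking error over $\Pi(\mathcal S,V)$ are*
$$\widetilde\Theta\Big(T^{2/3}V^{1/3}+\frac{\Delta T^2}V\Big)\qquad\text{and}\qquad\widetilde\Theta\Big(T^{1/3}V^{2/3}+\frac{\Delta^2T^3}{V^2}\Big).$$
*Both rates are smallest at $V\asymp\Delta^{3/4}T$.*

## 6 Conclusion and Limitations

When the classes drift, variation of the prior renews the information that the source sample loses. For fixed $D$, variation of order $\Delta^{4/3}$ per round is the threshold for adaptation, and variation of order $\Delta^{2/3}$ can replace all target labels.

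**Limitations.** Our results are statistical. Algorithm 1 solves a nonconvex fitting problem, and we make no claim of efficiency and report no experiments. The latent-path guarantee assumes exact anchors, and its dependence on $d$ is not optimized. It ignores swings below the sampling noise, so we prove its optimality over schedule classes and on the best paths, rather than on every individual path. We do not show that the finite-source term is optimal when it dominates.

## References

Anonymous. Online adaptation to class-prior shift from positive and unlabeled data. Submitted to ICLR 2027, 2026.

D. Baby, S. Garg, T.-C. Yen, S. Balakrishnan, Z. Lipton, and Y.-X. Wang. Online label shift: Optimal dynamic regret meets practical algorithms. *NeurIPS*, 2023.

Y. Bai, Y.-J. Zhang, P. Zhao, M. Sugiyama, and Z.-H. Zhou. Adapting to online label shift with provable guarantees. *NeurIPS*, 2022.

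R. Barve and P. Long. On the complexity of learning from drifting distributions. *Information and Computation*, 1997.

O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.

A. Kumar, T. Ma, and P. Liang. Understanding self-training for gradual domain adaptation. *ICML*, 2020.

O. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1990.

P. Long. The complexity of learning according to two models of a drifting environment. *Machine Learning*, 1999.

N. Lu, G. Niu, A. Menon, and M. Sugiyama. On the minimal supervision for training any binary classifier from only unlabeled data. *ICLR*, 2019.

A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*, 2023.

A. Mazzetto, R. Esfandiarpoor, A. Singirikonda, E. Upfal, and S. Bach. An adaptive method for weak supervision with drifting data. *AISTATS*, 2025.

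M. Mohri and A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. *ALT*, 2012.

M. Roberts, P. Mani, S. Garg, and Z. Lipton. Unsupervised learning under latent label shift. *NeurIPS*, 2022.

C. Scott, G. Blanchard, and G. Handy. Classification with asymmetric label noise: Consistency and maximal denoising. *COLT*, 2013.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

H. Wang, B. Li, and H. Zhao. Understanding gradual domain adaptation: Improved analysis, optimal path and beyond. *ICML*, 2022.

R. Wu, C. Guo, Y. Su, and K. Weinberger. Online adaptation to label distribution shift. *NeurIPS*, 2021.

## A Additional related work

It is known that mixtures with different proportions identify *fixed* classes. Lu et al. (2019) use known proportions. Scott et al. (2013) use mutual irreducibility, and Roberts et al. (2022) use anchors across several domains. Lemma 1 below is a quantitative form of this principle. In our setting, the learner must find the mixtures within a single stream, and a difference between them may be caused by class drift.

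With labels, $(D\Delta)^{1/3}$ is the optimal agnostic rate under drift (Barve & Long, 1997; Long, 1999). Measuring drift through the comparator class follows Mohri & Muñoz Medina (2012). Without labels, Mazzetto et al. (2025) track drifting accuracies using at least three weak labelers that have independent errors and stay better than chance. We assume no such labelers. Kumar et al. (2020) and Wang et al. (2022) measure drift in Wasserstein distance, so their assumptions are not comparable with ours.

Step 3 of Algorithm 1 is the method of Lepskii (1990), which Mazzetto & Upfal (2023) apply in a similar form under drift. The temporal lower bound adapts the block construction of Besbes et al. (2015) and Anonymous (2026). The role of the prior resembles that of a persistently exciting input in system identification.

## B Proofs of the upper bounds

### B.1 Concentration

For independent observations and a fixed vector $w$, the variable $Z:=\|\widehat P[w]-P[w]\|$ satisfies
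$$\mathbb EZ\le C\sqrt D\|w\|_2,\qquad\Pr(Z>\mathbb EZ+x\|w\|_2)\le e^{-2x^2}.\tag{3}$$
The first bound follows from symmetrization, Dudley's integral and the uniform covering bound for VC classes (van der Vaart & Wellner, 1996, Theorem 2.6.4), applied to the measure $\sum_sw_s^2\delta_{X_s}/\|w\|_2^2$. The second is McDiarmid's inequality.

### B.2 Upper bound in Theorem 1

Fix $L<t$ with $E^\pi_t(L)>0$. Let $\mathcal L$ be the convex set of sequences on $[t-L,t-1]$ with increments at most $1/L$. Let $q$ be the Euclidean projection of $\pi$ onto $\mathcal L$, and put $w:=\pi-q$. Clipping preserves $\mathcal L$, so $q_s\in[0,1]$.

The projection inequality and the symmetry of $\mathcal L$ give $|\langle w,x\rangle|\le\langle w,q\rangle$ for all $x\in\mathcal L$. Put $B:=\langle w,\pi\rangle=\|w\|_2^2+\langle w,q\rangle$. Then
$$P[w]-BG_t=\sum_sw_s\{P_{-,s}+q_s(G_s-G_t)\}+\sum_sw_s^2(G_s-G_t).$$
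On any $A\in\mathcal A$, the sequence in braces has increments at most $5\Delta$. The norm of the right side is therefore at most $5\Delta L\langle w,q\rangle+2\Delta L\|w\|_2^2\le5\Delta LB$. By Eq. (3),
$$\mathbb E\|\widehat P[w]/B-G_t\|\le5\Delta L+C\sqrt{D/E^\pi_t(L)}.$$

The empirical distribution of the window estimates $P_{-,t}+\bar\pi G_t$ within $\Delta L+C\sqrt{D/L}$ in expectation, and the window average $\bar\pi$ is known. Combining the two estimates gives both classes within $C(\Delta L+\sqrt{D/E^\pi_t(L)})$. Alternatively, the initial classes have error at most $\Delta t$.

The plug-in risk minimizer has excess risk at most twice the larger class error, and at most one. Choosing the best option in Eq. (1) proves the bound. ∎

### B.3 Accuracy of the fitted classes

**Lemma 1.** *Let $(P_+,P_-)$ and $(P'_+,P'_-)$ satisfy (A2). Write $P_{(x)}:=P_-+xG$ and $P'_{(x)}:=P'_-+xG'$. Suppose that*
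$$\|G-\kappa G'\|\le\epsilon\quad\text{and}\quad\|P_{(q)}-P'_{(q')}\|\le\epsilon$$
*for some $\kappa\in\mathbb R$ and $q,q'\in[0,1]$. After possibly exchanging $P'_+$ and $P'_-$, both $\|P_\pm-P'_\pm\|$ are at most $16\epsilon/d^2$.*

*Proof.* Put $\epsilon_1:=4\epsilon/d$. We may assume $\epsilon_1\le d/4$, since otherwise the claim is trivial.

With $x=q'+(1-q)\kappa$ and $y=q'-q\kappa$, both $\|P_+-P'_{(x)}\|$ and $\|P_--P'_{(y)}\|$ are at most $2\epsilon$. Evaluating on the anchors of the primed pair shows that $x,y\in[-2\epsilon/d,1+2\epsilon/d]$. After clipping $x$ and $y$ to $[0,1]$, both errors are at most $\epsilon_1$.

Exchange the primed classes if necessary so that $x\ge y$. On the positive anchor $A_+$ of the unprimed pair, $(x-y)G'(A_+)\ge d-2\epsilon_1$. Hence $G'(A_+)\ge d/2$. Also $yG'(A_+)\le P'_{(y)}(A_+)\le\epsilon_1$, so $y\le2\epsilon_1/d$. The same argument on $A_-$ gives $1-x\le2\epsilon_1/d$. Each class error is thus at most $3\epsilon_1/d$. ∎

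**The good event.** For $C_0$ large enough, the following statements hold together with probability at least $1-1/T$.

- **(E1)** Each interval $I$ with $|I|\ge\ell^2$ contains at least $|I|/4$ rounds of each color $i$, and $|\langle u^{I,i},\pi\rangle-\bar\pi_I|\le\ell/(2\sqrt{|I|})$.
- **(E2)** The true model is a candidate in every round, and $\|\widehat P[u^{I,1}]-P[u^{I,1}]\|\le\Lambda\|u^{I,1}\|_2$ for all $I$.
- **(E3)** In every round $t$, each $Y_k$ is within $\ell/\sqrt k$ of the average of $P_s(B_t)$ over the rounds it uses.

For (E1), apply Hoeffding's inequality to the color counts and to the sum of $\pi_s-\bar\pi_I$ over the rounds of color $i$. For (E2), the vectors $u^{I,1}$ are fixed given the colors. The $O(T^4)$ vectors in $\mathcal W_T$ are fixed given the colors and the observations of color 1, and they are supported on color 2. Thus Eq. (3) applies to all of them, and to the source samples. For (E3), apply Hoeffding's inequality conditionally on everything except the observations of color 3. A union bound completes the argument.

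We work on this event, where the selected candidate satisfies (A1). Fix the candidate of round $t$. For $s\le t$, put $e_s:=\max_y\|P_{y,s}-P'_{y,s}\|$. Let $\tilde e_s$ be the same error with the primed classes exchanged.

**Proposition 1.** *For $0\le s\le t$, $e_s\le4\varepsilon_0+2\Delta s$. For $1\le L<s\le t$,*
$$\min\{e_s,\tilde e_s\}\le Cd^{-3}r,\qquad r:=\Delta L+\Lambda/\sqrt{E_s^{\mathcal S}(L)}.$$

*Proof.* The source tests and the identity $(1-\pi_0)P_{-,0}=P_0-\pi_0P_{+,0}$ give $e_0\le4\varepsilon_0$. The first claim follows from (A1).

For the second claim, write $E:=E^{\mathcal S}_s(L)$, $\eta:=\Delta L$, $G:=G_s$ and $G':=G'_s$. We may assume $E>0$ and $\eta\le d/40$. Call a block *counted* if it contributes to $E$. A counted block has $|b_J|\ge\tau_J$. Counted and eligible blocks have $m_J\ge\Lambda^2$, so (E1) applies to their halves.

*Step 1: drift within a block.* Let $J$ be counted or eligible, let $m=m_J$, and let $j$ be the last round of $J^-$. The weights $w^{J,i}$ sum to zero and have $\ell_1$ norm 2. Freezing the classes at time $j$ gives
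$$\|P[w^{J,i}]-\langle w^{J,i},\pi\rangle G_j\|\le2\Delta m\le2\eta\tau_J,\qquad\|G_j-G\|\le2\eta.\tag{4}$$
The same bounds hold for the candidate.

By (E1) and (E2), the sampling error of $\widehat P[w^{J,1}]$ is at most $4\Lambda/\sqrt m$, and $|\langle w^{J,i},\pi\rangle-b_J|\le\Lambda/\sqrt m$. Since $\Lambda/\sqrt m\le d\tau_J/100$,
$$\|\widehat P[w^{J,1}]-b_JG\|\le d\tau_J/10+d|b_J|/20.\tag{5}$$

*Step 2: the selected swings have consistent signs.* Take a counted block $K$ and put $\gamma:=G(A_K)$. On counted blocks, the error in Eq. (5) is at most $0.15d|b_J|$. The choice of $A_K$ therefore gives $|\gamma|\ge0.7d$.

Every counted block has $|z_J|\ge0.55d|b_J|$ and is eligible. The family $\mathcal F$ for $(s,L,K)$ hence satisfies
$$Q:=\sum_{J\in\mathcal F}m_Jz_J^2\ge d^2E/4.$$

For $J\in\mathcal F$, eligibility and Eq. (5) give $|z_J-\gamma b_J|\le|z_J|/5+|\gamma b_J|/14$. Thus $\gamma b_J$ has the sign of $z_J$, and $|b_J|\ge0.74|z_J|$. The number $\beta_J:=\langle w^{J,2},\pi\rangle$ is within $|z_J|/50$ of $b_J$. Consequently all products $z_J\beta_J$ have the sign of $\gamma$, and
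$$|\beta_J|\ge0.7|z_J|,\qquad\tau_J\le3|\beta_J|/d.$$
For $w:=w^{s,L,K}$ and $B:=\langle w,\pi\rangle$, we obtain
$$|B|=\sum_{\mathcal F}m_J|z_J\beta_J|\ge0.7Q,\qquad\|w\|_2^2\le8Q.$$

*Step 3: the directions agree.* Put $\beta'_J:=\langle w^{J,2},\pi'\rangle$. The interval tests give $\|P[w^{J,2}]-P'[w^{J,2}]\|\le8\Lambda/\sqrt m$. By Eq. (4) and $\|G'_j\|\ge d$,
$$d|\beta'_J|\le|\beta_J|+4\eta\tau_J+8\Lambda/\sqrt m\le|\beta_J|+0.18d\tau_J\le2|\beta_J|.$$
Using Eq. (4) again,
$$\|P[w^{J,2}]-\beta_JG\|+\|P'[w^{J,2}]-\beta'_JG'\|\le2\eta(2\tau_J+|\beta_J|+|\beta'_J|)\le18\eta|\beta_J|/d.$$
Sum over $\mathcal F$ with weights $m_Jz_J$, and use the test for $w$. With $B':=\langle w,\pi'\rangle$,
$$\|BG-B'G'\|\le18\eta|B|/d+2\Lambda\sqrt{8Q}.$$
Dividing by $|B|$ gives $\|G-(B'/B)G'\|\le18r/d$.

*Step 4: the lines nearly meet.* Let $u=u^{[s-L,s-1],2}$, $q=\langle u,\pi\rangle$ and $q'=\langle u,\pi'\rangle$. The test for $u$ gives
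$$\|(P_{-,s}+qG)-(P'_{-,s}+q'G')\|\le2\eta+4\Lambda/\sqrt L\le4r.$$
Lemma 1 with $\epsilon=18r/d$ finishes the proof. ∎

### B.4 Proof of Theorem 2

Put $\bar\rho_s:=\rho^{\mathcal S}_s(\Lambda)+\varepsilon_0\mathbf 1\{\Delta s\le\varepsilon_0\}$. If $c$ is small enough, Proposition 1 gives
$$\min\{e_s,\tilde e_s\}\le Cd^{-3}\bar\rho_s\le d/4\qquad(1\le s\le t).$$

*The classes are not exchanged.* We have $e_0\le d/4$ and $\Delta=\rho_1^{\mathcal S}(\Lambda)<d/4$. Also $e_s+\tilde e_s\ge\|G_s\|\ge d$. If $e_{s-1}\le d/4$, then $e_s\le d/4+2\Delta<3d/4$, so $\tilde e_s>d/4$. The minimum is therefore $e_s$. By induction, $e_t\le Cd^{-3}\bar\rho_t$.

*Tracking.* Fix a partition attaining $N_T$, and let $h_t$ be the number of rounds before $t$ in its interval. Put $H:=(\ell/\Delta)^{2/3}$ and $h:=\min\{h_t,\lfloor H\rfloor\}$. On the last $h$ rounds,
$$\|P_s-P_t\|\le h^{-1/2}+\Delta h\le2\ell/\sqrt h.$$
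Suppose $h\ge\ell^2$. These rounds contain $k_*\ge h/4$ observations of color 3. By (E3), $|Y_j-P_t(B_t)|\le3\ell/\sqrt j$ for all $j\le k_*$. The selected index is therefore at least $k_*$, and $|Y-P_t(B_t)|\le9\ell/\sqrt{k_*}$. If $h<\ell^2$, we use the trivial bound one. In both cases the error is at most $C\ell/\sqrt{h+1}$.

If $h<h_t$, then $t>H$, and Eq. (2) gives $\ell/\sqrt{h+1}\le\Delta H\le\rho^{\mathcal S}_t(\Lambda)$. Since $|P_t(B_t)-\pi_tP'_{+,t}(B_t)|\le e_t$ and $P'_{+,t}(B_t)\ge d$,
$$|\widehat\pi_t-\pi_t|+e_t\le Cd^{-4}\big(\ell/\sqrt{h_t+1}+\bar\rho_t\big).$$
The regret of round $t$ is at most twice the left side. Both claims follow from
$$\sum_t(h_t+1)^{-1/2}\le2\sqrt{TN_T},\qquad\sum_t(h_t+1)^{-1}\le N_T(1+\log T).$$

*The bound on $N_T$.* Build a partition $I_1,\dots,I_N$ greedily. For $i<N$, extending $I_i$ by one round gives range above $(2|I_i|)^{-1/2}$. These extensions use disjoint increments. Jensen's inequality then gives $V_T\ge(N-1)^{3/2}/\sqrt{2T}$. ∎

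## C Proofs of the lower bounds

### C.1 The hard family and Assouad's lemma

Let $\mathcal X=\{\oplus,\ominus,\uparrow,\downarrow\}\cup(\{1,\dots,D\}\times\{\pm1\})$. Let $\mathcal A$ consist of $\{\oplus\}$, $\{\ominus\}$ and the sets
$$A_\nu:=\{\oplus,\uparrow\}\cup\{(j,\nu_j):j\le D\},\qquad\nu\in\{\pm1\}^D.$$
This family has $2^D+2$ members and VC dimension $D$.

We use Assouad's lemma in the following form. Index models by sign vectors, and suppose that flipping one sign changes the law of the data by KL divergence at most $K$. Suppose also that the loss is at least $\sum_i\mathrm{loss}_i(\sigma_i)$, where the terms are nonnegative and $\mathrm{loss}_i(1)+\mathrm{loss}_i(-1)\ge g_i$ for every output. Then some model has expected loss at least $\frac14e^{-K}\sum_ig_i$.

This follows by averaging over the signs and using $\int\min(dQ,dQ')\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$ (Tsybakov, 2009, Lemma 2.6). We bound KL divergence by $\chi^2$ divergence throughout.

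### C.2 Hiding drift in quiet windows

A *window of width $h$*, for an integer $1\le h\le1/\Delta$, is an interval $W$ of $3h$ rounds. Its middle third is its *core*. It is *$\lambda$-quiet* for $\pi$ if some $q:W\to[1/4,3/4]$ with increments at most $4/h$ satisfies
$$(\Delta h)^2\sum_{s\in W}(\pi_s-q_s)^2\le4\lambda^2.$$

**Lemma 2.** *Let $\pi\in[1/4,3/4]^T$, and let $W_i$ be disjoint windows of widths $h_i$. Reveal $P_{\pm,0}$ to the learner.*

*(a) If the windows are $\sqrt D$-quiet, some model with path $\pi$ has $\mathbb E\,\mathrm{Reg}_T\ge c\sum_ih_i(\Delta h_i)$. If $\Delta^2h_i^3\le D$ for all $i$, this holds even when the labels are revealed.*

*(b) If the windows are 1-quiet, some model has $\mathbb EL^{\rm trk}_T\ge c\sum_ih_i(\Delta h_i)^2$. Its path is $\pi_s(1+\alpha_s)$, where $|\alpha_s|\le1/10$ and $\alpha$ has increments at most $\Delta/2$.*

*All these models satisfy (A1) and (A2).*

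*Proof.* At the $k$-th round of $W_i$, put $\theta_s:=\frac\Delta{10}\min\{k,h_i,3h_i-k\}$. Put $\theta_s:=0$ outside the windows. Then $\theta_s\le1/10$, and $\theta_s=\Delta h_i/10$ on the core. The sequences $\theta q$ and $\theta(1-q)$ have increments at most $\Delta/10+4\Delta/10=\Delta/2$. This remains true after multiplying by a separate sign on each window.

*(a)* Take signs $\sigma_{ij}$, one for each window $i$ and each $j\le D$. Put $p_s:=\pi_s$ for $s\ge1$ and $p_0:=\pi_1$. Define the classes as follows, where $i$ indexes the window containing $s$, if any.

| | $\oplus$ | $\ominus$ | $\uparrow$ | $\downarrow$ | $(j,\xi)$ |
|---|---|---|---|---|---|
| $P_{+,s}$ | $\frac12$ | $0$ | $\frac38+\frac{p_s}{16}$ | $\frac{p_s}{16}$ | $\frac{1-p_s+\xi\sigma_{ij}\theta_s(1-q_s)}{16D}$ |
| $P_{-,s}$ | $0$ | $\frac12$ | $\frac{1-p_s}{16}$ | $\frac38+\frac{1-p_s}{16}$ | $\frac{p_s-\xi\sigma_{ij}\theta_sq_s}{16D}$ |

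Both rows are probability distributions, and (A2) holds. The terms in $p_s$ cancel on every set in $\mathcal A$, so (A1) holds. The initial classes do not depend on the signs. The stream satisfies
$$16D\,P_s(j,\xi)=\pi_s(1-p_s)+(1-\pi_s)p_s+\xi\sigma_{ij}\theta_s(\pi_s-q_s)\ge\tfrac38-\tfrac1{20}.$$
Flipping $\sigma_{ij}$ therefore costs KL divergence at most $\frac2D\sum_{W_i}\theta_s^2(\pi_s-q_s)^2\le1$. With labels, it costs at most $\frac CD\sum_{W_i}\theta_s^2\le C\Delta^2h_i^3/D$.

Since $p_s=\pi_s$, the difference $\pi_sP_{+,s}-(1-\pi_s)P_{-,s}$ at $(j,\xi)$ equals
$$\xi\sigma_{ij}\theta_s\,\frac{\pi_s(1-q_s)+(1-\pi_s)q_s}{16D}.$$
It is positive at $\oplus,\uparrow$ and negative at $\ominus,\downarrow$. Thus $\mathcal A$ contains a Bayes classifier in every round. On the core of $W_i$, mislabeling $(j,\xi)$ costs at least $c\Delta h_i/D$, and flipping $\sigma_{ij}$ reverses its correct label. Assouad's lemma applies with $g_{ij}=c\Delta h_i^2/D$.

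*(b)* Take one sign $\sigma_i$ per window. Put $\alpha_s:=\sigma_i\theta_s(1-q_s)$ and $\zeta_s:=-\sigma_i\theta_sq_s$. Use the prior $\pi_s(1+\alpha_s)$ and the classes
$$P_{+,s}(\oplus)=\frac2{3(1+\alpha_s)},\qquad P_{-,s}(\ominus)=\frac2{3(1+\zeta_s)},$$
with the remaining mass of each class on $\uparrow$. These satisfy (A1) and (A2). The stream has
$$P_s(\oplus)=\tfrac23\pi_s,\qquad P_s(\ominus)=\tfrac23(1-\pi_s)-\frac{2\sigma_i\theta_s(\pi_s-q_s)}{3(1+\zeta_s)}.$$
All three masses exceed $1/10$, so a flip costs KL divergence at most $80\sum_{W_i}\theta_s^2(\pi_s-q_s)^2\le4$. On the core, it changes the prior by $2\pi_s\theta_s(1-q_s)\ge\Delta h_i/80$. Assouad's lemma gives the claim. ∎

**Lemma 3.** *Let $\rho_t$ be $\rho_t^\pi(\lambda)$ or $\rho_t^{\mathcal S}(\lambda)$ with $\lambda\ge1$, and put $h_t:=\lfloor\rho_t/(10\Delta)\rfloor$. Suppose each $t\ge10$ is assigned a window $W_t\subset[t-4h_t,t-1]$ of width $h_t$. Then some disjoint subfamily satisfies $\sum_ih_i(\Delta h_i)^k\ge c\sum_{t\ge10}\rho_t^k$ for $k=1,2$.*

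*Proof.* By Eq. (2) and $\Delta\le1/100$, we have $h_t\ge1$ for $t\ge10$. Scan the windows in order of decreasing width, and keep each one that is disjoint from those already kept. Every $W_t$ meets a kept $W_i$ with $h_i\ge h_t$. For each kept window there are at most $7h_i$ such rounds $t$, and each has $\rho_t\le20\Delta h_i$. ∎

### C.3 Lower bound in Theorem 1

Take $\rho_t=\rho^\pi_t(\sqrt D)$, $L=3h_t$ and $W_t=[t-L,t-1]$. Then $L<t$ and $\Delta L\le\rho_t/2$. Eq. (1) gives $E^\pi_t(L)\le4D/\rho_t^2$. The minimizing $q$, clipped to $[1/4,3/4]$, shows that $W_t$ is $\sqrt D$-quiet. Apply Lemmas 3 and 2(a). ∎

### C.4 Proof of Theorem 3

*A base path.* For $J\in\mathcal S$, let $\psi_J$ equal $20a_J\min\{k,m_J-k\}/m_J$ at the $k$-th round of $J^+$, and zero elsewhere. Put $\pi^\circ:=\frac12+\sum_J\psi_J$.

This path lies in $[0.5,0.6]$ and equals $1/2$ on at least half of the rounds. Its swings are at least $4a_J$, and its variation is at most $20\sum_Ja_J\le0.4V$. Each $\psi_J$ has increments at most $20a_J/m_J$, and $\|\psi_J\|_2^2\le100m_Ja_J^2$.

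*The drift terms.* Take $\rho_t=\rho_t^{\mathcal S}(\lambda)$, $L=5h_t$ and $W_t=[t-4h_t,t-h_t-1]$. As in Appendix C.3, $E_t^{\mathcal S}(L)\le4\lambda^2/\rho_t^2$. Let $q$ be $1/2$ plus the sum of those $\psi_J$ with $a_J<m_J/L$. Its increments are at most $4/h_t$.

Every other block has length $2m_J\le2a_JL\le h_t/10$. If it meets $W_t$, it lies in $[t-L,t-1]$. Hence
$$\sum_{s\in W_t}(\pi^\circ_s-q_s)^2\le100E^{\mathcal S}_t(L),$$
and $W_t$ is $\lambda$-quiet. Lemmas 3 and 2 give both drift terms, summed over $t\ge10$. The temporal terms below absorb the first nine rounds.

It remains to check that the paths of Lemma 2(b) belong to $\Pi(\mathcal S,V)$. Under the additional hypotheses, their variation is at most $1.1(0.4V)+\Delta T/2\le V$. Their swings are at least $0.9(4a_J)-\Delta m_J\ge a_J$.

*The temporal terms.* Use the fixed classes $P_+=\frac12(\delta_\oplus+\delta_\uparrow)$ and $P_-=\frac12(\delta_\ominus+\delta_\uparrow)$. The family $\mathcal A$ contains a Bayes classifier, and mislabeling $\uparrow$ costs $|\pi_t-1/2|$.

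The two paths $\pi^\circ\pm1/(10\sqrt T)$ belong to $\Pi(\mathcal S,V)$ and have bounded KL divergence. They give regret $c\sqrt T$ and tracking error $c$.

For $V>0$, put $h:=\lceil(T/V)^{2/3}\rceil$. If $h>T/8$, then $T^{1/3}V^{2/3}<16$, and the preceding bounds suffice. Otherwise, form $\lfloor T/(2h)\rfloor$ consecutive cells of length $2h$. On cell $i$, add $\sigma_i\epsilon$ to the first half of $\pi^\circ$ and $-\sigma_i\epsilon$ to the second half, where $\epsilon:=1/(10\sqrt h)$.

This adds at most $2\epsilon T/h\le V/5$ to the variation. Over any interval of length $m$, the perturbation sums to at most $\epsilon\min\{m,2h\}\le\sqrt m/7$ in absolute value. Each swing therefore changes by at most $m_J^{-1/2}\le a_J$, and all these paths belong to $\Pi(\mathcal S,V)$.

A flip costs KL divergence at most $Ch\epsilon^2\le C$. The cells contain at least $T/4$ rounds with $\pi^\circ_t=1/2$. Assouad's lemma gives regret $cT\epsilon\ge c'T^{2/3}V^{1/3}$ and tracking error $cT\epsilon^2\ge c'T^{1/3}V^{2/3}$.

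For each loss, the largest of the three lower bounds is at least a third of their sum. ∎

## D Proofs for regret as a function of prior variation

### D.1 Lower bounds in Theorem 4

Given $1\le h\le1/(6\Delta)$, form $M=\lfloor T/(3h)\rfloor\ge T/(6h)$ consecutive windows of width $h$. If at least half are $\sqrt D$-quiet, Lemma 2(a) gives regret at least $cT\Delta h$.

*Part (c).* Let $r_2:=\min\{1,(D\Delta)^{1/3}\}$ and $h:=\lfloor r_2/(6\Delta)\rfloor\ge1$. Then $\Delta^2h^3\le D$. Every window is quiet with $q\equiv1/2$, and the labeled form of Lemma 2(a) applies.

*Part (d).* Take $h:=\lfloor\min\{1/(6\Delta),1/v\}\rfloor$ and $q=\pi$.

*Part (a).* Let $r_1:=\min\{1,D^{1/6}\Delta^{2/3}v^{-1/2}\}$. By part (c), we may assume $r_1\ge r_2$. Put $h:=\lfloor r_1/(6\Delta)\rfloor$. At least half of the windows have internal variation $U\le2vT/M\le12vh$.

On such a window, start $q$ at the first value of $\pi$. In each later round, move it as close to $\pi_s$ as a step of size $1/h$ allows. The gap $g_s:=|\pi_s-q_s|$ satisfies
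$$g_s\le g_{s-1}+|\pi_s-\pi_{s-1}|-h^{-1}\mathbf 1\{g_s>0\}.\tag{6}$$
Summing shows that $g_s\le U$ throughout, and that $g_s>0$ on at most $hU$ rounds. Therefore
$$(\Delta h)^2\sum_sg_s^2\le\Delta^2h^3U^3\le12^3\Delta^2v^3h^6\le\frac{v^3r_1^6}{\Delta^4}\le D.$$
These windows are quiet, which proves the claim. ∎

**Remark 2.** The exponent $4/3$ persists if drift is measured in total variation. Let $\mathcal A$ contain all subsets of the same $\mathcal X$, and let $v\le\Delta/100$. In Lemma 2(a), let $p$ follow $\pi$ with steps of size at most $\Delta$. The classes then drift by at most $\Delta$ in total variation, and the KL bound is unchanged. The argument of Eq. (6) gives $p_s=\pi_s$ on all but $T/100$ rounds, while the quiet cores contain at least $T/12$ rounds. Counting only the core rounds with $p_s=\pi_s$ again gives regret $cTr_1$.

### D.2 Upper bound in Theorem 4

Put $r:=f(v,\Lambda^2)$. If $r$ exceeds a small constant times $d^4$, the bound $\mathrm{Reg}_T\le T$ suffices. Otherwise let $\mu:=(\Lambda/\Delta)^{2/3}$, so that $r=\Delta\max\{\sqrt{\mu/v},\mu\}$. Set
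$$m:=\lceil\mu\rceil,\qquad H:=\lceil8r/\Delta\rceil,\qquad a:=m/H.$$
Then $4m\le H\le9r/\Delta\le T$. Let the path alternate between $1/2$ and $1/2+a$ every $H$ rounds. Its variation is at most $mT/H^2\le vT$.

Let $\mathcal S$ consist of the blocks of half-length $m$ that are centered at the jumps and contained in $[1,T]$, each with size $a$. This is a schedule because
$$a\sqrt m\ge\mu^{3/2}/H\ge\Lambda/(9r)\ge100\Lambda/d.$$

For $t>2H$, the interval $[t-2H,t-1]$ contains one of these blocks, and $a\ge m/(2H)$. Hence $\rho_t^{\mathcal S}(\Lambda)\le2\Delta H+9r\le27r$. For $t\le2H$, we have $\rho^{\mathcal S}_t(\Lambda)\le\Delta t\le18r$.

Finally, $N_T\le2T/H$, so $\sqrt{TN_T\log T}\le T\Lambda/\sqrt\mu=T\Delta\mu\le Tr$. Since $\varepsilon_0\le r$, Theorem 2 gives the claim. ∎

### D.3 Proof of Corollary 1

For this schedule, $E_t^{\mathcal S}(L)=0$ when $L<100m$, and $E_t^{\mathcal S}(L)\asymp L$ when $100m\le L<t$. For $1\le\lambda\le\Lambda$, it follows that
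$$\rho_t^{\mathcal S}(\lambda)\asymp\min\{\Delta t,\ \Delta m+(\lambda^2\Delta)^{1/3}\}.$$
The conditions on $m$ imply the hypotheses of Theorems 2 and 3. Since $T\ge1/\Delta$, the radius has order $\Delta m+(\lambda^2\Delta)^{1/3}$ on a constant fraction of the rounds. Since $\Delta^{1/3}\le m^{-1/3}=(V/T)^{1/3}$, the temporal term absorbs the second summand up to logarithmic factors. Substituting $m=T/V$ gives both rates. ∎
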